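\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\val}{val}

\title{An exponential lower bound for every primal Simplex pivot rule for the smallest enclosing ball of balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infimum of $m$ points of $\RR^n$ with respect to the second-order cone is a convex problem equivalent to the smallest enclosing ball of $m$ balls in $\RR^{n-1}$. For all integers $n\geq3$ and $t\geq1$ we construct an instance with $m\leq tn^3$, and a starting vertex, from which the edge-following primal Simplex method needs at least $t^{\lfloor n/2\rfloor}$ pivots under every pivot rule. Hence no rule has a pivot bound polynomial in $m$ and $n$. We do not bound the bit length of the data. For fixed even $n$ the resulting bound $\Omega(m^{n/2})$ matches the maximum number of vertices up to a constant factor. For a linear objective over an intersection of $m$ balls in $\RR^n$ we obtain the tight bound $\Theta(m^{\lceil n/2\rceil})$ for every fixed $n\geq2$. In contrast, the dual algorithm of Cavaleiro and Alizadeh always admits a run with $n^{O(\log n)}$ iterations.
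\end{abstract}

\section{Introduction}

Write the points of $\RR^n$ as $x=(x_0;\bar x)$, and let $\Q=\{x:\norm{\bar x}\leq x_0\}$ be the second-order cone. Following Cavaleiro and Alizadeh \cite{CA}, the \emph{infimum with respect to $\Q$} of a set $\Pp=\{p_1,\dots,p_m\}\subset\RR^n$ is the problem
\begin{equation}\label{P}\tag{P}
\max\ x_0\qquad\text{s.t.}\qquad x_0+\norm{\bar x-\bar p_i}\leq p_{i0},\quad i=1,\dots,m.
\end{equation}
Its constraints say that $p_i-x\in\Q$. Geometrically, it asks for the smallest ball enclosing $m$ given balls.

Problem \eqref{P} is a second-order cone program for which the Simplex method can be carried out exactly, with conic sections in place of line segments. A finite dual algorithm is given in \cite{CA}, where the question of a polynomial bound is left open. Fischer, G\"artner and Kutz \cite{FGK} gave a primal algorithm for enclosing points, and Dearing and Cawood \cite{DC} gave primal and dual algorithms for enclosing balls. Such methods leave the choice of the pivot free. As in linear programming, the basic question is whether some choice keeps the number of pivots polynomial. We show that for the primal method the answer is no, and that the dual method behaves very differently.

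\medskip

A \emph{vertex} is a feasible point at which exactly $n$ constraints are active, and these are differentiable there with linearly independent gradients. Releasing one of them and keeping the others active defines a feasible curve, an \emph{edge}. By a \emph{primal Simplex method} we mean any method that acts as follows at a vertex which is not optimal. It selects an edge along which the objective does not decrease, and follows it until another constraint becomes active or the objective stops increasing. This is a \emph{pivot}. The selection may use randomness and unlimited computation. What the method does away from vertices will not matter.

A vertex is \emph{forced} if the objective has positive derivative along one of its edges and negative derivative along the other $n-1$. Equivalently, one Lagrange multiplier is negative and all the others are positive. A \emph{forced path} is a sequence of forced vertices in which the improving edge of each leads to the next. We require the objective to have positive derivative along each of these closed edges, and exactly $n-1$ constraints, with independent gradients, to be active in its interior. Every primal Simplex method started at the first vertex of a forced path pivots at all of its vertices.

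\begin{theorem}\label{thm:main}
For all integers $n\geq3$ and $t\geq1$ there is a set $\Pp$ of at most $tn^3$ rational points of $\RR^n$ such that \eqref{P} has a forced path with at least $t^{\lfloor n/2\rfloor}$ vertices. The same holds for every sufficiently small perturbation of $\Pp$.
\end{theorem}

Thus $2n^3$ balls can force $2^{\lfloor n/2\rfloor}$ pivots. For fixed $n$ the theorem gives $\Omega(m^{\lfloor n/2\rfloor})$ pivots, while \eqref{P} has only $O(m^{\lceil n/2\rceil})$ vertices (Lemma~\ref{lem:upper}). For even $n$, therefore, the best pivot rule visits as many vertices in the worst case as the worst one, up to a constant factor. For a closely related problem this is true in every dimension.

\begin{theorem}\label{thm:balls}
For all integers $n\geq2$ and $t\geq1$ there are at most $t(n+1)^3$ balls in $\RR^n$ and a linear function whose maximization over their intersection has a forced path with at least $t^{\lceil n/2\rceil}$ vertices. For fixed $n$, the maximum length of a forced path for $m$ balls is $\Theta(m^{\lceil n/2\rceil})$.
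\end{theorem}

No such lower bound holds for the dual method. Its terminology is recalled in section~\ref{sec:dual}.

\begin{theorem}\label{thm:dual}
For every instance of \eqref{P}, the entering points in the dual algorithm of \cite{CA} can be chosen so that it terminates
\begin{enumerate}[(a)]
\item in at most $n-1$ major iterations, without dropping any point, when started from a suitable point of $\Pp$;
\item in at most $(4n+1)^{2+\log_2n}$ major iterations when started from any support set.
\end{enumerate}
\end{theorem}

Lower bounds for individual pivot rules go back to Klee and Minty \cite{KM}. Amenta and Ziegler \cite{AZ} unified many of them, and from their deformed products we borrow the plan of repeating a path many times at the cost of two more dimensions. For Wolfe's minimum-norm-point method, exponential bounds for particular rules are proved in \cite{DHR,DM26}. For linear programs an exponential bound for all rules is impossible, because monotone paths of quasi-polynomial length always exist \cite{Kalai}; see also \cite{KK}. Our proof of Theorem~\ref{thm:dual}(b) is that argument, applied to support sets.

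The closest earlier results are the bounds for all pivot rules of Disser and Mosis \cite{DM25} and of Bach, Disser, Huiberts and Mosis \cite{BDHM}. They also leave the active-set method a single improving direction. Their problems are nonconvex; the one in \cite{BDHM} maximizes a convex function over a polytope. Theorem~\ref{thm:main} concerns a classical convex problem, whose objective is linear and whose constraints are translates of one cone. That enclosing balls is harder than enclosing points was already visible in the work of Fischer and G\"artner \cite{FG}, who showed that Welzl's algorithm fails for balls.

Our lower bounds are in terms of $m$ and $n$, from a prescribed starting vertex, as in the monotone Hirsch problem. The construction uses very large numbers, so it does not exclude a pivot bound polynomial in the bit length. It uses balls of different radii, and gives no bound for linearly constrained problems. Theorem~\ref{thm:dual} asserts that short runs exist and does not supply an efficient rule.

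\medskip

Section~\ref{sec:geom} describes the geometric problems and counts their vertices. Section~\ref{sec:prelim} introduces \emph{chutes}, the paths with which we work. Section~\ref{sec:constr} constructs long chutes and proves Theorems~\ref{thm:main} and~\ref{thm:balls}. Section~\ref{sec:dual} treats the dual algorithm.

\section{Related geometric problems}\label{sec:geom}

\noindent\textbf{The smallest enclosing and the largest enclosed ball.}
As observed in \cite{CA}, if $p_i=(-r_i;c_i)$ then $x$ is feasible for \eqref{P} exactly when the ball with center $\bar x$ and radius $-x_0$ contains all the balls $B(c_i,r_i)$. If $p_i=(r_i;c_i)$ and $x_0\geq0$, feasibility means that $B(\bar x,x_0)$ lies in all of them. Translating $\Pp$ along the $x_0$-axis preserves forced paths. Hence Theorem~\ref{thm:main} applies to both problems.

\smallskip\noindent\textbf{Linear optimization over an intersection of balls.}
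Here the constraints are $\norm{x-c_i}^2\leq r_i^2$ in $\RR^n$. Vertices and forced paths are defined as for \eqref{P}. The standard lifting, used by Aurenhammer \cite{Aur} for weighted Voronoi diagrams, bounds the number of vertices in both cases.

\begin{lemma}\label{lem:upper}
For fixed $n$, problem \eqref{P} and any intersection of $m$ balls in $\RR^n$ have $O(m^{\lceil n/2\rceil})$ vertices.
\end{lemma}

\begin{proof}
After squaring, each constraint has the form $Q(x)+L_i(x)\leq0$ with $L_i$ affine, where $Q(x)=\norm{\bar x}^2-x_0^2$ or $Q(x)=\norm x^2$. If $x$ is a vertex, then $(x,Q(x))$ lies on an edge of the polyhedron $\{(x,s):s+L_i(x)\leq0\ \forall i\}\subset\RR^{n+1}$. By independence of the gradients, this edge crosses the quadric $s=Q(x)$ transversally, so it accounts for at most two vertices. By the Upper Bound Theorem \cite{McM}, the polyhedron has $O(m^{\lfloor(n+1)/2\rfloor})$ edges.
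\end{proof}

\noindent\textbf{M\"obius diagrams.}
Let $V_d$ be the space of functions
\[
f(y)=a_f\norm y^2+\inner{b_f}y+f(0),\qquad y\in\RR^d,
\]
where $a_f$ may have either sign. A finite family $\F\subset V_d$ subdivides $\RR^d$ according to which members are \emph{maximal}, that is, attain $\max\F$. Boissonnat and Karavelas \cite{BK} related these M\"obius diagrams to single cells of additively weighted Voronoi diagrams. In the same spirit, we build a long path in a M\"obius diagram and then place it on the boundary of one constraint of \eqref{P}.

\section{Preliminaries}\label{sec:prelim}

Fix a nonzero vector $e\in\RR^d$. Its length is immaterial in the definitions below. We use the following notation.
\begin{center}
\begin{tabular}{l|l}
$\tau(y)$ & the objective $\inner ey$\\
$E$, $\pi$ & the hyperplane $e^\perp$ and the orthogonal projection onto it\\
$\ell_v(y)$ & $\tau(y)-\tau(v)$\\
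$q_v(y)$ & $\norm{y-v}^2$
\end{tabular}
\end{center}
If $f\in V_d$ satisfies $f(v)=0$ and $\pi\nabla f(v)=0$, then $f$ is a linear combination of $\ell_v$ and $q_v$.

\subsection{The definition of \emph{chute}}

A set of $d$ functions is \emph{regular} at $y$ if they have a common value at $y$ and their projected gradients $\pi\nabla f(y)$ are affinely independent. The second condition says that the differences of their differentials, together with that of $\tau$, span a space of dimension $d$. The functions then agree along a smooth curve through $y$, which we parameterize by $\tau$.

\begin{definition}[Chute]\label{def:chute}
A \emph{chute} for $\F\subset V_d$ is a path, parameterized by $\tau$ and made of finitely many compact arcs of positive length, with the following properties.
\begin{enumerate}[(a)]
\item Each arc carries a set of $d$ members of $\F$ that are regular and maximal at all its points.
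\item At a point of the path, only functions carried by an arc through that point are maximal.
\item Where an arc with set $B$ ends and an arc with set $B'$ begins, at a \emph{corner} $v$, we have $B\setminus B'=\{f\}$ and
\begin{equation}\label{corner}
f=\sum_{g\in B'}\alpha_g\,g-\lambda\ell_v+\mu q_v,
\qquad \sum_g\alpha_g=1,\quad \alpha_g,\lambda,\mu>0.
\end{equation}
\end{enumerate}
\end{definition}

The signs of $\alpha_g$ and $\lambda$ make the corner forced. The sign of $\mu$ is an additional induction hypothesis, which will allow a chute to be traversed repeatedly.

\begin{observation}\label{obs:forced}
Since $B'$ is regular and $\lambda\neq0$, the $d+1$ gradients at a corner are affinely independent. For $g\in B\cup B'$, let $w$ be the direction in which the other $d$ functions have the same derivative and that of $g$ is smaller by $1$. Differentiating \eqref{corner} gives $\lambda\tau(w)=1$ if $g=f$, and $\lambda\tau(w)=-\alpha_g$ otherwise. So releasing $f$ increases $\tau$, and releasing any other function decreases it.
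\end{observation}

We also need chutes confined to a hypersurface. For $\omega\in V_d$, a \emph{chute on the wall $\omega$} is defined in the same way, with three changes. The path lies in $\{\omega=0\}$ and its sets have $d-1$ members. The differential of $\omega$ is added to the spanning set in the definition of regularity. The right side of \eqref{corner} has an extra term $\gamma\omega$ with $\gamma>0$.

\begin{observation}[Stability]\label{obs:stable}
The arcs and corners of a chute, with or without a wall, are nonsingular solutions of systems of equations. The inequalities in (b) are strict away from the corners, and those that become equalities at a corner do so with nonzero derivative. By the implicit function theorem, the path persists when these equations and inequalities are slightly perturbed in the $C^1$ norm. The coefficients $\alpha_g,\lambda,\gamma$ are the unique solution of the linear system obtained by differentiating \eqref{corner} at $v$, and $\mu$ is then found by comparing coefficients of $\norm y^2$. So they vary continuously too. Forced paths are stable for the same reasons.
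\end{observation}

\subsection{Walls and junctions}

\begin{lemma}\label{lem:wall}
Let $C$ be a chute for $\F$ on the wall $\omega$, and let $g_1$ belong to its first set. For all large $M$ the family $\F\cup\{g_1+M\omega\}$ has a chute with the same number of corners, which converges to $C$ as $M\to\infty$. Its first arc has the same initial point, and lies on the same curve, as the first arc of $C$.
\end{lemma}

\begin{proof}
Add $g_1+M\omega$ to every set. The equation $g_1+M\omega=g$ reads $\omega+(g_1-g)/M=0$. This is a small perturbation of $\omega=0$, and no perturbation at all on the first arc. At a corner fix $g_0\in B'$. By Observation~\ref{obs:stable}, the corner identity holds with positive coefficients when $\omega$ is replaced by $\omega+(g_1-g_0)/M$. This is \eqref{corner} with weight $\gamma/M$ on the new function and weight $\alpha_{g_0}-\gamma/M>0$ on $g_0$.
\end{proof}

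It will be convenient to exchange all $d$ functions at once. Two consecutive arcs, with sets $\{f_1,\dots,f_d\}$ and $\{f'_1,\dots,f'_d\}$, meet in a \emph{junction} at $v$ if
\begin{equation}\label{junction}
f'_i=c+\sigma(f_i-c)+\lambda_i\ell_v-\mu_iq_v,\qquad c=\frac1d\sum_if_i,
\end{equation}
with $\sigma>1$ and all $\lambda_i,\mu_i>0$. A \emph{weak chute} is defined like a chute, except that it may have junctions as well as corners.

\begin{lemma}\label{lem:junction}
If $\F$ has a weak chute with $N$ corners, then after a suitable small change of the constant terms it has a chute with at least $N$ corners.
\end{lemma}

\begin{proof}
Consider a junction. For $I\subseteq\{1,\dots,d\}$ let $B_I=\{f'_i:i\in I\}\cup\{f_i:i\notin I\}$. By \eqref{junction},
\begin{equation}\label{solved}
f_i=(1-\sigma^{-1})c+\sigma^{-1}(f'_i-\lambda_i\ell_v+\mu_iq_v).
\end{equation}
Substitute this, for $i\in I$, into $\sum_i(f_i-c)=0$. This expresses $c$ as a convex combination of $B_I$ with positive weights, plus a nonnegative combination of $-\ell_v$ and $q_v$. Inserting the result in \eqref{solved} gives \eqref{corner} with $f=f_i$ and $B'=B_I$, for every $i\in I$.

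In particular, the projected gradients of $f_1,\dots,f_d$ at $v$ lie in the affine hull of those of $B_I$, so $B_I$ is regular at $v$. Moreover, every difference $f'_i-f_i$ has positive derivative at $v$ along the curve of $B_I$: use the identity for $f_i$ and $B_{I\cup\{i\}}$.

These facts persist near $v$ after a small change of the constant terms. Choose a generic change, so that no $d+2$ functions agree at any point. Follow the curve of $B_\emptyset$ towards $v$. Whenever a difference $f'_i-f_i$ reaches zero, add $i$ to $I$ and continue along the curve of $B_I$. Shortly before $v$ the differences are negative and small, and they increase at a rate bounded away from zero. Hence each vanishes exactly once, close to $v$, and no two vanish together. The junction is thus replaced by $d$ corners, after which we are on the curve of $\{f'_1,\dots,f'_d\}$. The rest of the path persists by Observation~\ref{obs:stable}.
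\end{proof}

\section{Description of the construction}\label{sec:constr}

Given a chute in $\RR^k$, we build one in $\RR^{k+2}$ in two steps.
\begin{description}
\item[Copies:] Extend the given functions so that the chute reappears on $t$ different walls. All the copies use the same extended functions.
\item[Connections:] Lead the end of each copy to the beginning of the next, using $O(k^2)$ new functions however long the copies are.
\end{description}

The connections are the main difficulty. By \eqref{corner}, the simplex spanned by the projected gradients grows at every corner. To use the same functions again we must shrink it, and this can only happen along a curved arc. We begin with such an arc.

\subsection{The curve}

Let $\norm e=1$. Given $z\in\RR^d$, a unit vector $w\in E$, and numbers $\rho>0$ and $0\leq\theta<1$, define $\Psi:\RR^d\to E$ by
\begin{equation}\label{Psi}
\Psi(y)=\pi(y-z)-\Big((1-\theta)\ell_z(y)+\frac\theta{2\rho}q_z(y)\Big)w.
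\end{equation}

\begin{lemma}\label{lem:curve}
The map $\Psi$ vanishes on a smooth arc from $z$ to $z'=z+\rho(e+w)$, parameterized by $\tau$, on which $\norm{y-z}\leq3\ell_z(y)$. If $\nu_1,\dots,\nu_d\in E$ are affinely independent, the functions $\inner{\nu_i}\Psi\in V_d$ are regular along this arc. Their projected gradients are $\nu_i$ at $z$ and $(I-\theta ww^T)\nu_i$ at $z'$.
\end{lemma}

\begin{proof}
For $y=z+\rho(sw+s'e)$, the equation $\Psi(y)=0$ reads
\[
s-\theta s^2/2=(1-\theta)s'+\theta s'^2/2.
\]
Both sides increase from $0$ to $1-\theta/2$ on $[0,1]$, the left side with positive derivative. This defines $s\in[0,1]$ as a smooth function of $s'\in[0,1]$, and $s/2\leq s'$. The projected gradient of $\inner{\nu_i}\Psi$ at $y$ is $(I-\theta s\,ww^T)\nu_i$, and $\theta s<1$.
\end{proof}

For a straight segment from $z$ to $z'$ with $\tau(z')>\tau(z)$ we use instead
\begin{equation}\label{Psi2}
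\Psi(y)=\pi(y-z)-\frac{\ell_z(y)}{\ell_z(z')}\,\pi(z'-z).
\end{equation}
Along a segment the projected gradients do not change.

Ballantine \cite{Bal} proved that every real square matrix with positive determinant is a product of six symmetric positive definite matrices. Diagonalizing each factor, we see that every linear map $G$ of $E$ with $\det G>0$ can be written as
\begin{equation}\label{factor}
G=\beta\,S_{r-1}\cdots S_0,\qquad S_j=I-\theta_jw_jw_j^T,\qquad r=6(d-1),
\end{equation}
with unit vectors $w_j\in E$ and $0\leq\theta_j<1$. Since $\norm{S_j}\leq1$, the positive scalar $\beta$ is at least $\norm G$.

\subsection{The connection}

\begin{lemma}\label{lem:connect}
Let $d\geq2$. Let $\F\subset V_d$ have a weak chute $C$ ending at $u$, and a chute $C'$ on a wall $\omega$. Let $v$ be an interior point of the first arc of $C'$, with $\tau(v)>\tau(u)$. Assume that
\begin{equation}\label{hyp}
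\omega=W+\lambda_2\ell_v-q_v,\qquad W=\lambda_1\ell_u-q_u,\qquad0<\lambda_1<\lambda_2,
\end{equation}
and that $q_v\leq\frac12\lambda_2\ell_v$ on the part of $C'$ after $v$. Let $Z$ be a compact set on which $W$ and $\omega$ are negative.

Then one can add fewer than $6d^2$ functions to $\F$, none of them maximal anywhere on $Z$, so that the new family has a weak chute that begins with $C$ and ends with an arbitrarily small perturbation of the part of $C'$ after $v$, with all its corners.
\end{lemma}

\begin{proof}
Rescale so that $\norm e=1$. Let $M$ be large. All implied constants are independent of $M$. Add the function $g_1+dM\omega$ as in Lemma~\ref{lem:wall}, and call the resulting chute $C'_M$.

\smallskip\noindent\emph{The route.}
As $\omega(v)=0$, we have $W(v)=0$, and so
\[
\inner{\nabla\omega(v)}{v-u}=(\lambda_2-\lambda_1)\ell_u(v)>0.
\]
Fix $v^-$ on the first arc of $C'$, before $v$ and so close to it that $\tau(v^-)>\tau(u)$ and $\inner{\nabla\omega(v^-)}{v^--u}>0$. By \eqref{hyp}, $W(v^-)>0$.

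The \emph{shape} of an ordered regular set $f_1,\dots,f_d$ with mean $c$ at a point $y$ is the list of vectors $\pi\nabla(f_i-c)(y)$. They span $E$ and sum to zero. Put $r=6(d-1)$. Denote the last set of $C$ by $B_{-1}$ and the first set of $C'_M$ by $B_{r+3}$. Let $G$ be the linear map that takes the shape $(\nu_i)$ of $B_{-1}$ at $u$ to the shape of $B_{r+3}$ at $v^-$. Exchanging two members of $B_{-1}$ if necessary, we have $\det G>0$. Factor $G$ as in \eqref{factor}. Regularity on the wall gives $\pi\nabla\omega(v^-)\neq0$, so $\beta=\Omega(M)$.

For a constant $\rho>0$ and a vector $w\in E$ with $\norm w\leq\rho$, both chosen below, put
\begin{gather*}
z_0=u,\qquad z_{j+1}=z_j+\rho(e+w_j)\quad(0\leq j<r),\\
z_{r+1}=u+(r+1)\rho e+w,\qquad z_{r+2}=v^-,\qquad z_{r+3}=v.
\end{gather*}
Join $z_j$ to $z_{j+1}$ by an arc $A_j$. For $j<r$ this is the arc of Lemma~\ref{lem:curve} with parameters $w_j,\theta_j$. The arcs $A_r$ and $A_{r+1}$ are segments, and $A_{r+2}$ is the piece of $C'$ from $v^-$ to $v$. Let $\Gamma$ consist of $C$, these arcs, and the part of $C'_M$ after $v$.

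On $A_0,\dots,A_r$ we have $\norm{y-u}\leq3\ell_u(y)\leq3(r+1)\rho$. Fix $\rho$ so small that every point satisfying these inequalities also satisfies
\[
\ell_u(y)\leq\tfrac12\ell_u(v^-),\qquad W(y)\geq\tfrac12\lambda_1\ell_u(y),\qquad\inner{\nabla\omega(v^-)}{y-v^-}<0.
\]
Since $W$ and $\omega$ are concave, there is a constant $\kappa>0$ with
\begin{equation}\label{signs}
W\geq\kappa\ell_u\ \text{ on }A_0,\dots,A_{r+1},\qquad\omega\leq0\ \text{ on }A_0,\dots,A_{r+2}.
\end{equation}
Also $\omega<0$ on $C$, by \eqref{hyp}.

\smallskip\noindent\emph{The differences between the functions.}
The arc $A_j$ will carry a set $B_j=\{c_j+\delta_{j,i}:1\leq i\leq d\}$ with mean $c_j$. We use the same notation for $B_{-1}$ and $B_{r+3}$. Put $S_r=S_{r+1}=I$, $\nu_{0,i}=2\nu_i$ and $\nu_{j+1,i}=2S_j\nu_{j,i}$. With $\Psi_j$ the map \eqref{Psi} or \eqref{Psi2} of $A_j$, define
\[
\delta_{j,i}=\inner{\nu_{j,i}}{\Psi_j}\quad(0\leq j\leq r+1),\qquad
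\delta_{r+2,i}=2^{r+3}\beta^{-1}\delta_{r+3,i}.
\]
These functions vanish and are regular on their arcs. Their coefficients are $O(1)$; for the last ones, this is because $\delta_{r+3,i}$ has coefficients $O(M)$ and $\beta=\Omega(M)$.

For $0\leq j\leq r+2$, the function $\delta_{j,i}-2\delta_{j-1,i}$ and its projected gradient vanish at $z_j$. For $j=r+2$ this is precisely \eqref{factor}. Hence
\begin{equation}\label{diff}
\delta_{j,i}=2\delta_{j-1,i}+O(1)\,\ell_{z_j}+O(1)\,q_{z_j}.
\end{equation}

\smallskip\noindent\emph{The means.}
We want
\[
c_j-c_{j-1}=\Delta_j:=\Lambda_j\ell_{z_j}-N_jq_{z_j}\qquad(0\leq j\leq r+3),
\]
with all $\Lambda_j$ and $N_j$ large. Here $c_{-1}$ and $c_{r+3}=\bar g+M\omega$ are given, with $\bar g$ independent of $M$. For $1\leq j\leq r+2$ take $\Lambda_j=M^{1/2}$ and $N_j=M^{1/8}$, except that $N_{r+1}=M^{1/4}$. It remains to solve
\[
\Delta_0+\Delta_{r+3}=M\omega+\Phi,\qquad\Phi=\bar g-c_{-1}-\sum_{j=1}^{r+2}\Delta_j.
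\]
We have $\pi\nabla\Phi(u)=-2M^{1/4}w+O(M^{1/8})$, where the second term does not depend on $w$. Choose $w=O(M^{-1/8})$ to make this vector zero. Then $\Phi$ lies in the span of $1,\tau,q_u$. So it is a combination of $\ell_u,\ell_v,q_u$, with coefficients $O(M^{1/2})$. By \eqref{hyp}, there is a solution of the form
\begin{equation}\label{ends}
\begin{aligned}
\Delta_0&=MW+O(M^{1/2})\,\ell_u+O(M^{1/2})\,q_u,\\
\Delta_{r+3}&=M(\lambda_2\ell_v-q_v)+O(M^{1/2})\,\ell_v.
\end{aligned}
\end{equation}
All $\Lambda_j$ and $N_j$ tend to infinity. By \eqref{diff}, each of $z_0,\dots,z_{r+2}$ is therefore a junction with $\sigma=2$. The point $z_{r+3}$ is a junction with $\sigma=2^{-r-3}\beta>1$.

\smallskip\noindent\emph{Maximality.}
For $y\in\Gamma$ let $H(y)$ be the common value of the functions carried by an arc through $y$. Then $H=c_j$ on $A_j$, $H\geq c_{-1}$ on $C$, and $H\geq c_{r+3}$ after $v$. We must show that all other functions are strictly below $H$.

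For $y\in\Gamma$ after $z_j$ we have $\norm{y-z_j}=O(\ell_{z_j}(y))$. On the arc that starts at $z_j$ this holds by construction. Beyond that arc, $\ell_{z_j}$ is bounded away from zero and $\Gamma$ is bounded. Likewise $\norm{y-z_j}=O(|\ell_{z_j}(y)|)$ before $z_j$, except possibly on the arc that ends at $z_j$. For large $M$ we get, on $\Gamma$,
\begin{equation}\label{Delta}
\begin{aligned}
\Delta_j&\leq-M^{1/2}|\ell_{z_j}|&&\text{before }z_j\quad(0\leq j\leq r+3),\\
\Delta_j&\geq\tfrac12M^{1/2}\ell_{z_j}&&\text{after }z_j\quad(1\leq j\leq r+3).
\end{aligned}
\end{equation}
The second line for $j=r+3$ uses \eqref{ends} and the assumed bound on $q_v$, which gives $q_v\leq\frac34\lambda_2\ell_v$ on $C'_M$ after $v$.

Consider $B_j$ with $0\leq j\leq r+2$. After $z_{j+1}$, summing \eqref{Delta} gives $c_j-H\leq-\frac12M^{1/2}\ell_{z_{j+1}}$, while $\delta_{j,i}(y)=O(\norm{y-z_{j+1}})=O(\ell_{z_{j+1}}(y))$. So the members of $B_j$ are strictly below $H$ there. Before $z_j$ we similarly have $c_j-H\leq-M^{1/2}|\ell_{z_j}|$ and $\delta_{j,i}(y)=O(\norm{y-z_j})$. This gives the same conclusion except on the arc that ends at $z_j$, and on that arc it follows directly from \eqref{junction}.

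Next consider $\F$ on the new arcs. On $A_0,\dots,A_{r+1}$, relations \eqref{signs}, \eqref{ends} and \eqref{Delta} give
\[
H\geq c_0\geq c_{-1}+\tfrac12\kappa M\ell_u,
\]
whereas $\max\F\leq c_{-1}+O(\ell_u)$. On $A_{r+2}$ we have $c_{r+3}=\max\F$, so $H=\max\F-\Delta_{r+3}$. Thus $H>\max\F$ strictly between $u$ and $v$. The function $g_1+dM\omega$ is at most $g_1$ on the new arcs, and is less than $g_1$ on $C$. The remaining comparisons hold because $C$ is a weak chute and $C'_M$ is a chute. Hence $\Gamma$ is a weak chute.

\smallskip

We added $d(r+3)+1<6d^2$ functions. On $Z$ each equals $MW+O(M^{1/2})$ or $dM\omega+O(1)$, so none is maximal there.
\end{proof}

\subsection{The copies}

\begin{lemma}\label{lem:copies}
Let $\F\subset V_k$ have a chute with $N$ corners, let $t\geq1$, and put $d=k+2$. Then some family of at most $|\F|+6d^2t$ functions in $V_d$ has a chute with at least $tN$ corners.

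The same holds with $d=k+1$ if the members of $\F$ are affine and the given path satisfies Definition~\ref{def:chute} with $\mu=0$ at every corner.
\end{lemma}

\begin{proof}
We prove the first statement and then indicate the changes for the second. Assume $\norm e=1$ and, after a translation, $\tau>0$ on the given chute $C^\circ$. Write the points of $\RR^{k+2}$ as $Y=(y,h,s)$, and take
\[
\hat\tau(Y)=\tau(y)+2h
\]
as the new objective. For points of $\RR^{k+2}$, the notation $\ell_v$ refers to $\hat\tau$. For a large number $L$ define
\begin{gather*}
P_j=jL\,(e,1,0),\qquad\zeta_j(Y)=L^3s+2\inner{P_j}Y-\norm{P_j}^2,\\
\hat f(Y)=a_f\big(\norm Y^2+L^3s\big)+\inner{b_f}{y-he}+f(0).
\end{gather*}
We start from the family consisting of the $\hat f$ for $f\in\F$, and the $L\zeta_j$ for $1\leq j\leq t$. Limits and implied constants now refer to $L\to\infty$.

\smallskip\noindent\emph{Local coordinates.}
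Near $P_j$ use the affine coordinates $y'=y-jLe$, $h'=h-jL$ and $\zeta=\zeta_j$. Let $Z_j$ be the set where they lie in a fixed cube whose interior contains $C^\circ\times\{0\}\times\{0\}$. In these coordinates $s$ is an affine function with coefficients $O(1/L)$. In particular, $Z_j$ is within distance $O(1)$ of $P_j$. The identity
\[
\norm Y^2+L^3s=\norm{Y-P_j}^2+\zeta_j(Y)
\]
shows that on $Z_j$ we have $\zeta_i\to-\infty$ for $i\neq j$, and
\begin{equation}\label{limit}
\hat f\ \longrightarrow\ f(y')+a_f(h'^2+\zeta)-\inner{b_f}e\,h'
\end{equation}
in the $C^1$ norm. The objective is $\tau(y')+2h'$ plus a constant. The equation $L\zeta_j=\hat f$, written as $\zeta-\hat f/L=0$, tends to $\zeta=0$.

We treat $j=1,\dots,t$ in turn. For $j>1$, assume that we have a weak chute with $(j-1)N$ corners ending at a point $u\in Z_{j-1}$. Assume also that no function added to the initial family is maximal on $Z_j\cup\dots\cup Z_t$. For $j=1$ put $u=P_0$. All estimates below are uniform in $u$.

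\smallskip\noindent\emph{The wall.}
Fix an interior point $y^\circ$ of the first arc of $C^\circ$. By the implicit function theorem there is a point $v\in Z_j$, with local coordinates tending to $(y^\circ,0,0)$, at which $L\zeta_j$ and the extensions of the first set of $C^\circ$ agree. We have $v-u=L(e,1,0)+O(1)$. Define $W$ and $\omega$ by \eqref{hyp}, with
\[
\lambda_1=\frac{q_u(v)}{\ell_u(v)}=\frac{2L}3+O(1),\qquad\lambda_2=2L-\lambda_1.
\]
Then $0<\lambda_1<\lambda_2$, $\omega(v)=0$, and
\[
\nabla\omega(v)=2L(e,2,0)-2(v-u)=2L(0,1,0)+O(1).
\]
Hence $\omega/(2L)\to h'$ on $Z_j$ in the $C^1$ norm. On $Z_{j+i}$ with $i\geq1$,
\[
W=-2i(i+1)L^2+O(L)<0,\qquad\omega=-2i(2i-1)L^2+O(L)<0.
\]

\smallskip\noindent\emph{The copy on the wall.}
Replace each set $B$ of $C^\circ$ by $\{\hat g:g\in B\}\cup\{L\zeta_j\}$, and impose $\omega=0$. The limit equations describe $C^\circ\times\{0\}\times\{0\}$. By Observation~\ref{obs:stable} we obtain a nearby path $C'$, whose first arc passes through $v$. To see that it is a chute on the wall $\omega$, we check the signs at its corners.

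Let \eqref{corner} be the identity at a corner $v^\circ$ of $C^\circ$, and fix $g_0\in B'$. At the corresponding corner $\hat v$ of $C'$ there are unique coefficients, with $\sum\hat\alpha_g=1$, such that
\begin{equation}\label{newcorner}
\hat f=\sum_{g\in B'}\hat\alpha_g\hat g+\gamma_1\Big(\zeta_j-\frac{\hat g_0}L\Big)+\gamma_2\frac\omega{2L}-\hat\lambda\ell_{\hat v}+\hat\mu q_{\hat v}.
\end{equation}
From \eqref{corner} we have $a_f-\sum\alpha_ga_g=\mu$ and $b_f-\sum\alpha_gb_g=-\lambda e-2\mu v^\circ$. Differentiate \eqref{newcorner} at $\hat v$ with respect to $y'$, $\zeta$ and $h'$, and use \eqref{limit}. This gives, in turn,
\[
\hat\alpha_g\to\alpha_g,\quad\hat\lambda\to\lambda,\qquad\gamma_1\to\mu,\qquad\gamma_2\to3\lambda+2\mu\tau(v^\circ).
\]
Comparing coefficients of $\norm Y^2$ gives
\begin{equation}\label{muhat}
\hat\mu=a_f-\sum\hat\alpha_ga_g+\frac{\gamma_1a_{g_0}+\gamma_2}L\ \longrightarrow\ \mu.
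\end{equation}
All these limits are positive. So \eqref{newcorner} is the required identity, with weight $\gamma_1/L$ on $L\zeta_j$ and weight $\hat\alpha_{g_0}-\gamma_1/L$ on $\hat g_0$.

\smallskip\noindent\emph{Conclusion.}
On $C'$ after $v$ we have $q_v=O(\ell_v)$, while $\lambda_2\to\infty$. For $j>1$, Lemma~\ref{lem:connect} therefore applies with $Z=Z_{j+1}\cup\dots\cup Z_t$, and it restores the induction hypothesis. For $j=1$ we apply only Lemma~\ref{lem:wall}, with $M$ so large that the new function is not maximal on $Z$. After step $t$ we have a weak chute with $tN$ corners for at most $|\F|+6d^2t$ functions. Lemma~\ref{lem:junction} turns it into a chute.

For the second statement, omit the coordinate $s$, the functions $L\zeta_j$ and the coefficient $\gamma_1$. Now $\gamma_2\to3\lambda>0$, and \eqref{muhat} becomes $\hat\mu=\gamma_2/L>0$. The rest is unchanged.
\end{proof}

\begin{corollary}\label{cor:long}
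For all integers $k,t\geq1$, some family of fewer than $t(k+2)^3$ functions in $V_k$ has a chute with at least $t^{\lfloor k/2\rfloor+1}$ corners.
\end{corollary}

\begin{proof}
On $\RR$, with $\tau(y)=y$, put
\[
f_0=0,\qquad f_j=f_{j-1}+(y-j)-\mu(y-j)^2\quad(1\leq j\leq t).
\]
For $0<\mu<1/(t+1)$, the interval $[0,t+1]$ is a chute with $t$ corners. This settles $k=1$. Taking $\mu=0$ and using the second statement of Lemma~\ref{lem:copies} settles $k=2$. Its first statement then gives all $k$. The number of functions is at most
\[
t+1+6t\big(k^2+(k-2)^2+\cdots\big)=t+1+tk(k+1)(k+2)<t(k+2)^3.\qedhere
\]
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=n-2$, and take $\F$ and its chute from Corollary~\ref{cor:long}. Write $x=(x_0,x_1,y)$ with $y\in\RR^k$. For a parameter $T>0$ use the coordinates
\[
\xi=(x_0+x_1)/T,\qquad\eta=T(x_0-x_1).
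\]
Then $\Q=\{\xi,\eta\geq0,\ \xi\eta\geq\norm y^2\}$ for every $T$, and the objective is a positive multiple of $T^2\xi+\eta$.

Choose $K>\max_f|a_f|$ and a small $\varepsilon>0$. For $f\in\F$, completing the square gives
\[
\tilde f(y):=\varepsilon\big(f(y)+K\norm y^2\big)-\tau(y)=\frac{\norm{y-y_f}^2}{\xi_f}-\eta_f,\qquad\xi_f>0.
\]
Let $\Pp$ consist of the points with coordinates $(\xi,\eta,y)=(\xi_f,\eta_f,y_f)$, and of one more point $(0,R,0)$. In the region where $\xi<\min_f\xi_f$ and $\eta<R$, the constraints of \eqref{P} are equivalent to
\[
\eta+\frac{\norm{y-y_f}^2}{\xi_f-\xi}-\eta_f\leq0\quad(f\in\F),\qquad\xi+\frac{\norm y^2}{R-\eta}\leq0.
\]

First replace the last constraint by its limit $\xi\leq0$ as $R\to\infty$. On $\xi=0$ the other constraints read $\eta\leq-\tilde f(y)$, and the $\tilde f$ are ordered at each point exactly as the $f$ are. So $y\mapsto(0,-\max_f\tilde f(y),y)$ maps the arcs of the chute to edges. It maps the corners to vertices, with $k+2=n$ independent active constraints.

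Along the arcs, and along the $k+1$ edges at a corner that keep $\xi=0$, the derivative of the objective is that of $\tau$ plus $O(\varepsilon)$. The directions of these edges in $y$ do not depend on $\varepsilon$. For small $\varepsilon$, Observation~\ref{obs:forced} shows that the derivative is positive along the path and negative along the other $k$ edges. Fix such an $\varepsilon$. Along the one remaining edge $\xi$ has negative derivative, and so does $T^2\xi+\eta$ once $T$ is large. We now have a forced path with at least $t^{\lfloor n/2\rfloor}$ vertices.

By stability the path persists for a large finite $R$, and under all small perturbations of $\Pp$. In particular the points can be taken rational. There are $|\F|+1\leq tn^3$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balls}]
Take the family of Corollary~\ref{cor:long} with $k=n-1$. Map $\RR^k$ into the unit sphere of $\RR^n$ by
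\[
x(y)=\frac{(2y,\ 1-\norm y^2)}{1+\norm y^2}.
\]
The linear objective $\inner{(e,0)}x$ pulls back to $2\tau(y)/(1+\norm y^2)$, whose gradient is $2e+O(\norm y^2)$. Scaling the variable $y$ shrinks the chute towards the origin without changing any edge direction. So we may assume that the derivative of this objective has the same sign as that of $\tau$ along the arcs and along all edges at the corners.

For each $f\in V_k$ there is an affine function $A_f$ on $\RR^n$ with $A_f(x(y))=f(y)/(1+\norm y^2)$. For small $\varepsilon>0$ consider the balls
\[
\norm x^2-1+\varepsilon A_f(x)\leq0,\qquad f\in\F.
\]
On the boundary of the ball of $g$, the other constraints read $A_f\leq A_g$. As $\varepsilon\to0$, that boundary tends to the unit sphere. By Observations~\ref{obs:forced} and~\ref{obs:stable}, the chute yields a forced path with at least $t^{\lfloor k/2\rfloor+1}=t^{\lceil n/2\rceil}$ vertices. For fixed $n$, take $t=\lfloor m/(n+1)^3\rfloor$, add redundant balls, and compare with Lemma~\ref{lem:upper}.
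\end{proof}

\section{Comparison with the dual algorithm}\label{sec:dual}

For nonempty $S\subseteq\Pp$, let $\val(S)$ be the optimal value of \eqref{P} restricted to $S$. It does not increase when $S$ grows. A \emph{support set} is a set whose nonempty proper subsets all have larger value. We use only the following facts from \cite{CA}. Each restricted problem has a unique solution. A support set has at most $n$ points. Given a support set $S$ and a point $p$ whose constraint is violated by the solution for $S$, a major iteration returns a support set $S'\subseteq S\cup\{p\}$ with $\val(S')<\val(S)$.

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
(a) Let $S$ be a support set with $|S|\geq2$, and let $p\in S$ minimize $\val(S\setminus\{p\})$. We claim that $S\setminus\{p\}$ is a support set. Otherwise there is another point $q\in S$ with $\val(S\setminus\{p,q\})=\val(S\setminus\{p\})$. By the choice of $p$, the set $S\setminus\{q\}$ has this value too. By uniqueness, the three sets have the same solution. That solution is feasible for $S$, contradicting $\val(S)<\val(S\setminus\{p\})$.

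The solution for $S\setminus\{p\}$ violates the constraint of $p$. Entering $p$ must return $S$, since no proper subset of $S$ has value below $\val(S\setminus\{p\})$. Applying this repeatedly to an optimal support set gives the required run.

(b) We follow \cite{Kalai,KK}. A \emph{task} is a triple $R\subseteq S\subseteq T$ of subsets of $\Pp$ in which $S$ is a support set. It is \emph{completed} when, starting from $S$ and entering only points of $T$, we reach a support set that has value $\val(T)$ or does not contain $R$. Let $D(r)$ be the least number of iterations that suffices for every task with $|T\setminus R|\leq r$. Then $D(0)=0$. We show that
\begin{equation}\label{rec}
D(r)\leq D(r-1)+2D'+1,\qquad D'=D(\lfloor r/2\rfloor).
\end{equation}

Consider a task that cannot be completed in $D'$ iterations. Let $U$ be the set of points of $T$ that are missing from some support set reachable in at most $D'$ iterations. Then $U\cap R=\emptyset$. The task $(T\setminus U,S,T)$ cannot be completed in $D'$ iterations either, so $|U|>r/2$.

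Choose $p\in U$ minimizing $\val(T\setminus\{p\})$. Reach a support set $S_1$ without $p$ in at most $D'$ iterations, and complete $(R,S_1,T\setminus\{p\})$ in at most $D(r-1)$ more. If the original task is still open, one further iteration gives a support set $S_2$ with $\val(S_2)<\val(T\setminus\{q\})$ for all $q\in U$. Hence $S_2$ and all later support sets contain $U$. If the task remains open, completing $(R\cup U,S_2,T)$ completes it, and this takes at most $D'$ iterations. This proves \eqref{rec}.

It follows that $D(r)\leq r(2D'+1)$, so $2D(r)+1\leq(2r+1)(2D(\lfloor r/2\rfloor)+1)$. Hence $D(r)\leq(2r+1)^{1+\log_2r}$. Apply this with $r=2n$, with $R=\emptyset$, and with $T$ the union of the initial support set and an optimal one.
\end{proof}

For fixed $n$, the best choice of pivots thus takes a bounded number of iterations in the dual method, and can require $\Omega(m^{\lfloor n/2\rfloor})$ pivots in the primal method. For odd $n\geq5$, a factor $m$ remains between Theorem~\ref{thm:main} and Lemma~\ref{lem:upper}.

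\end{document}
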